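\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{An Inverse Theorem for Joint Approximation by Ordinary and Exponential Type Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ordinary and Exponential Type Neural Networks}
\institute{}
\maketitle

\begin{abstract}
We study the functions of $d$ variables that can be approximated both by an ordinary network with one hidden layer and by an exponential type network, whose neurons act on the logarithms of the inputs. Errors are measured in $L^2$ on $[a,b]^d\subset(\R^+)^d$, for independent inputs with a common positive Lipschitz density. We prove that a bounded function $f$ approximated by both kinds of network with $n$ neurons is approximated, up to a constant factor, by a sum of functions of $O(\log(nd/\delta))$ variables each. The additional error is controlled by $\delta\|f\|_\infty$ and the averaged modulus of continuity of $f$ at $\delta$. The weights are unrestricted and the activations are arbitrary locally integrable functions. The order $\log n$ is sharp, and the logarithm of the inputs may be replaced by any non-affine $C^2$ function with positive derivative. Further, we obtain the same error bound for a linear operator with a fixed hidden layer of $\exp(O(\log^2(nd/\delta)))$ sigmoidal neurons. Finally, we give examples in which passing from either kind of network to the other costs exponentially many neurons.
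\end{abstract}

\section{Introduction}\label{intro}

Exponential sampling recovers a function on $\R^+=(0,\infty)$ from its values on a geometric progression. It arose in inverse problems of optics \cite{BP}, received its Mellin-analytic foundation from Butzer and Jansche \cite{BJ}, and was extended to general kernels in \cite{BFM}. Bajpeyi and Sathish Kumar \cite{BK} joined it to the theory of neural network operators \cite{CS}. For a sigmoidal function $\sigma$, they studied the series
$$\sum_{k}f(e^{k/n})\,\tfrac12\big[\sigma(n\log x-k+1)-\sigma(n\log x-k-1)\big]$$
and its normalized finite sections. The neurons here are sigmoids of an affine function of $\log x$. In $d$ variables, the networks with one hidden layer of such neurons are
\begin{equation}\label{expnet}
\sum_{j=1}^n c_j\,\sigma(w_{j1}\log x_1+\dots+w_{jd}\log x_d+b_j).
\end{equation}
We call them \textit{exponential type networks}. (The multivariate operators of \cite{BK} use products of univariate kernels on a full grid. Our subject is the form (\ref{expnet}).)

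Every theorem on ordinary networks gives a theorem on (\ref{expnet}) by substitution. Such theorems do not tell us whether the new family approximates different functions from the old one, or what the two families have in common. We answer these questions in high dimension. For bounded functions with a mild modulus of continuity, approximability by both families with $n$ neurons forces approximability by sums of functions of logarithmically many variables (Theorem \ref{inverse}). Conversely, such sums are approximated by both families, at quasi-polynomial cost, without training the hidden layer (Theorem \ref{direct}). The statement is of sum-product type: a function cannot be simple both additively and multiplicatively unless its variables interact only in small groups.

Let $I=[a,b]\subset\R^+$ with $a<b$, and let $\mu$ be a probability measure on $I$ with a positive Lipschitz density, for example normalized $dx$ or $dx/x$. We fix a function
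$$\varphi\in C^2(I),\qquad \varphi'>0,\qquad \varphi\ \mbox{not affine},$$
and apply it to vectors coordinatewise. The exponential type case is $\varphi=\log$. Positive constants $c,C,C_1$ depend only on $I,\mu,\varphi$, and $c,C$ may change from line to line. We write $\|\cdot\|_2$ for the norm of $L^2(\mu^d)$, $\|\cdot\|_\infty$ for the supremum norm, and $|\cdot|_p$ for the $\ell^p$ norm of a vector. All functions are Borel measurable.

Let $\mathcal R_n$ be the set of ridge sums $\sum_{j=1}^n g_j(w_j\cdot x)$ with $w_j\in\R^d\setminus\{0\}$ and real locally integrable profiles $g_j$. We put
$$e_n(f)=\inf_{F\in\mathcal R_n}\|f-F\|_2,\qquad e_n^\varphi(f)=\inf_{F\in\mathcal R_n}\|f-F\circ\varphi\|_2 .$$
These are lower bounds for the errors of all networks of the two kinds with $n$ neurons, whatever their weights. For bounded $f$, we use an averaged modulus of continuity (cf. \cite{SP}):
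$$\omega(f,x,\delta)=\sup_{y\in I^d,\ |y-x|_\infty<\delta}|f(y)-f(x)|,\qquad \tau(f,\delta)=\|\omega(f,\cdot,\delta)\|_2 .$$

For $T\subset\{1,\dots,d\}$, let $E_T$ integrate out the variables in $T$ with respect to $\mu$. The ANOVA decomposition \cite{ES81} is the orthogonal expansion
$$f=\sum_{A\subset\{1,\dots,d\}}f_A,\qquad f_A=\prod_{i\in A}(\Id-E_{\{i\}})\prod_{i\notin A}E_{\{i\}}\,f .$$
The $L^2$ distance from $f$ to the sums of functions of at most $k$ variables is
$$\Delta_k(f)=\Big(\sum_{|A|>k}\|f_A\|_2^2\Big)^{1/2}.$$
If $X$ has law $\mu^d$ and $\widetilde X$ is obtained by resampling each coordinate independently with probability $p$, then orthogonality gives
\begin{equation}\label{NS}
\mathcal N_p(f):=\tfrac12\,\Ex|f(X)-f(\widetilde X)|^2=\sum_A\big(1-(1-p)^{|A|}\big)\|f_A\|_2^2 .
\end{equation}

\section{Auxiliary results}

The \textit{rank} of a polynomial $P$ on $\R^d$ is the dimension of the span of its translates $P(\cdot+t)$, $t\in\R^d$. This is the partial derivative measure of Nisan and Wigderson \cite{NW}. A sum of $n$ ridge polynomials of degree at most $D$ has rank at most $n(D+1)$.

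Our first lemma replaces a ridge sum by a polynomial of small rank. The individual ridge functions may be huge and cancel, so they cannot be estimated one at a time. We separate distant directions by differentiation, a classical device \cite{DS}, and treat nearby directions together by Newton's interpolation formula.

\begin{lemma}\label{poly}
Let $f:I^d\to\R$ be bounded, $n\ge1$ and $0<\delta\le\frac12$. There are polynomials $P,P'$ of rank at most $(nd/\delta)^C$ such that
$$\|f-P\|_2+\|f-P'\circ\varphi\|_2\le C\big(e_n(f)+e_n^\varphi(f)+\tau(f,\delta)+\delta\|f\|_\infty\big).$$
\end{lemma}

\begin{proof}
The map $\varphi$ and the invertible affine maps are bi-Lipschitz on $I$, and carry $\mu$ to measures with positive Lipschitz densities. After replacing $\delta$ by $c\delta$, it is therefore enough to construct $P$ on the cube $Q=[-1,1]^d$. Let $\|f\|_\infty=1$ and choose $F\in\mathcal R_n$ with $\|f-F\|_2\le e_n(f)+\delta$. Then $\|F\|_2\le3$. Put
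$$\gamma=\frac{\delta}{4d},\qquad \eta=\frac{\gamma}{2n},\qquad J=2n^2+d.$$

\textit{Smoothing.} Fix a smooth probability density $\psi$ supported in $[-1,1]$. Let $h=\gamma/(J+1)$, and let $\kappa$ be the $(J+1)$-fold convolution of $\prod_i h^{-1}\psi(z_i/h)$. It is supported in $\gamma Q$. The function
$$F_1(x)=\int F((1-2\gamma)x+z)\,\kappa(z)\,dz=\sum_{j=1}^n g_j(w_j\cdot x)$$
is a ridge sum with $C^\infty$ profiles. For $z\in\gamma Q$, the map $x\mapsto(1-2\gamma)x+z$ sends $(1+\gamma)Q$ into $Q$ and moves points of $Q$ by at most $3\gamma<\delta$. It carries $\mu^d$ to a measure bounded by $(1-2\gamma)^{-d}e^{C\gamma d}\mu^d\le C\mu^d$. By Minkowski's inequality,
\begin{equation}\label{smooth}
\|f-F_1\|_2\le C\|f-F\|_2+\tau(f,\delta).
\end{equation}
To bound a derivative of order $J$, put one differentiation on each of $J$ factors of $\kappa$. For directions with $|u_i|_\infty\le1$, this gives $\|\partial_{u_1}\cdots\partial_{u_J}\kappa\|_\infty\le(Cd/h)^J(C/h)^d$. Since $\int_Q|F|\le C^d$ and $J\ge d$, we obtain
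\begin{equation}\label{deriv}
|\partial_{u_1}\cdots\partial_{u_J}F_1|\le B^J\prod_{i=1}^J|u_i|_\infty\quad\mbox{on }(1+\gamma)Q,\qquad B=(nd/\delta)^C,
\end{equation}
for all vectors $u_1,\dots,u_J$.

\textit{Clusters of directions.} Normalize $|w_j|_1=1$, and join $j$ to $l$ when $\min_\pm|w_j\pm w_l|_1\le\eta$. Fix a connected component of this graph and number it $1,\dots,m$. After changes of sign, $|w_j-w_1|_1\le\gamma/2$ for $j\le m$. Choose $v\in\{-1,1\}^d$ with $w_1\cdot v=1$. Rescaling these directions and their profiles, we may assume that
$$w_j\cdot v=1,\qquad 1\le|w_j|_1\le1+\gamma\qquad(j\le m).$$
For $j\le m<l$, the $\ell^1$ distance from $w_j$ to the line $\R w_l$ is at least $\eta/2$. By duality, there is $u_{jl}$ with $u_{jl}\cdot w_j=1$, $u_{jl}\cdot w_l=0$ and $|u_{jl}|_\infty\le2/\eta$. With $R=m(n-m)$, set
$$q(\xi)=(v\cdot\xi)^R-\prod_{j\le m}\Big((v\cdot\xi)^{n-m}-\prod_{l>m}(u_{jl}\cdot\xi)\Big).$$
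Then $q(w_j)=1$ for $j\le m$ and $q(w_l)=0$ for $l>m$. Moreover, $q$ is a signed sum of at most $2^n$ products of $R$ linear forms $u\cdot\xi$ with $|u|_\infty\le2/\eta$.

Fix $x\in Q$. For $j\le m$, the numbers $\alpha_j=w_j\cdot x$ lie in $K=[-1-\gamma,1+\gamma]$. For $0\le i<m$, put
$$\pi_i(t)=\prod_{l=1}^i(t-\alpha_l),\qquad G_i=\sum_{j\le m}\pi_i(\alpha_j)g_j .$$
Evaluating on each ridge function separately, we see that
$$G_i^{(J)}(s)=\Big[\partial_v^{\,J-R-i}\,\partial_{x-\alpha_1v}\cdots\partial_{x-\alpha_iv}\,q(\partial)F_1\Big](sv).$$
Since $|x-\alpha_lv|_\infty\le3\le2/\eta$, the estimate (\ref{deriv}) yields
\begin{equation}\label{Gi}
\sup_K|G_i^{(J)}|\le2^n(2B/\eta)^J .
\end{equation}

\textit{Polynomial profiles.} The Bernstein operator $\mathcal B_D$ of degree $D\ge4$ on $K$ satisfies $\|g-\mathcal B_Dg\|_\infty\le2D^{-1/2}\|g'\|_\infty$. Let $\mathcal Ig(s)=\int_0^sg$ and define the linear operator
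$$\Lambda g=\mathcal I^{\,n}\big((\Id-\mathcal B_D)\mathcal I\big)^{J-n}g^{(J)} .$$
Then $g-\Lambda g$ is a polynomial of degree at most $D+J$ on $K$. As $J-n\ge J/2$,
$$\|(\Lambda g)^{(i)}\|_\infty\le2\,(2D^{-1/2})^{J/2}\|g^{(J)}\|_\infty\qquad(0\le i\le n).$$
Apply Newton's formula with the nodes $\alpha_1,\dots,\alpha_m$, repetitions allowed, to $\Lambda g_j$, evaluate at the node $\alpha_j$, and sum over $j$. We get
$$\sum_{j\le m}(\Lambda g_j)(w_j\cdot x)=\sum_{i=0}^{m-1}[\alpha_1,\dots,\alpha_{i+1}]\,\Lambda G_i .$$
The $i$-th divided difference is at most $\|(\Lambda G_i)^{(i)}\|_\infty/i!$ in absolute value. Choose $D\le(nd/\delta)^C$ so that $(2D^{-1/2})^{1/2}\cdot2B/\eta\le\delta/16$. By (\ref{Gi}), the last sum is bounded by $6\cdot2^n(\delta/16)^J\le\delta/n$.

We do this for every component and put $P(x)=\sum_j(g_j-\Lambda g_j)(w_j\cdot x)$. Then $|F_1-P|\le\delta$ on $Q$, and $P$ has rank at most $n(D+J+1)$. Together with (\ref{smooth}), this proves the lemma. \qed
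\end{proof}

Next, we recall two facts on real separable Hilbert spaces. We denote the orthogonal group of $H$ by $O(H)$ and let it act on the corresponding factor of a tensor product. This group is separable in the strong topology. Hence all infima over it below can be taken over a fixed countable set, and almost minimizers can be chosen measurably. We identify $u\in H\otimes K$ with a Hilbert--Schmidt operator $K\to H$ and put $\rho_u=u^*u$. Part (a) below is a form of Uhlmann's theorem \cite{U}, and part (b) is a form of Klein's inequality.

\begin{lemma}\label{hilbert}
{\rm(a)} For $u,v\in H\otimes K$, the number $\inf_{W\in O(H)}\|Wu-v\|$ is unchanged when $H$ is isometrically embedded in a larger space. It is at most $\|\rho_u^{1/2}-\rho_v^{1/2}\|_{HS}$.

{\rm(b)} If $\rho,\rho'$ are positive semidefinite operators of finite rank and the range of $\rho$ is contained in that of $\rho'$, then
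$$\|\rho^{1/2}-\rho'^{1/2}\|_{HS}^2\le\tr(\rho\log\rho-\rho\log\rho'-\rho+\rho').$$
\end{lemma}

\begin{proof}
By the singular value decomposition, $\sup_W\langle Wu,v\rangle$ is the trace norm of $uv^*$. By the polar decompositions of $u$ and $v$, this equals the trace norm of $\rho_u^{1/2}\rho_v^{1/2}$. The latter depends only on $\rho_u,\rho_v$ and is at least $\tr(\rho_u^{1/2}\rho_v^{1/2})$. This gives (a).

For (b), take orthonormal eigenbases $(e_i)$ and $(e_j')$ of the two operators on the range of $\rho'$, with eigenvalues $s_i$ and $t_j$. Multiply the scalar inequality $(\sqrt{s_i}-\sqrt{t_j})^2\le s_i\log(s_i/t_j)-s_i+t_j$ by $\langle e_i,e_j'\rangle^2$ and sum. \qed
\end{proof}

A \textit{random parallelogram} is a random vector $(x^{\alpha\beta})_{\alpha,\beta\in\{0,1\}}$ in $I^4$ with the following properties: each entry has law $\mu$, the identity $x^{00}+x^{11}=x^{01}+x^{10}$ holds, and the joint law is invariant under each of the flips $\alpha\mapsto1-\alpha$ and $\beta\mapsto1-\beta$.

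Given $m\ge1$, place the indices $1,\dots,d$ independently and uniformly in $3m+1$ blocks $S_0,\dots,S_{3m}$. Put $S=S_0$, and let $D_1,D_2,D_3$ be the unions of the first, second and third groups of $m$ blocks among $S_1,\dots,S_{3m}$. Let $H_l=L^2(\mu^{D_l})$. For a function $h$ on $I^d$ and $x\in I^S$, we write
$$h[x]\in H_1\otimes H_2\otimes H_3$$
for the function of the remaining variables. The next lemma says that, near a polynomial of small rank, a translation of the variables in $S$ can be imitated by an orthogonal map of any one of the three factors. Its proof follows the average encoding and local transition arguments of quantum communication complexity \cite{KNTZ}.

\begin{lemma}\label{move}
Let $|h|\le M$ on $I^d$, where $M\ge1$, and let $\|h-P\|_2\le\varepsilon$ for a polynomial $P$ of rank at most $N$, where $N\ge1$. Let $0<\delta\le1$, $L=\log(NM^2/\delta^2)$ and $m\ge\max(1,L)$, and put
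\begin{equation}\label{Theta}
\Theta=\varepsilon^2+\delta^2+\frac Lm\|h\|_2^2 .
\end{equation}
Suppose that the coordinates of $(x^{\alpha\beta})\in(I^S)^4$ are independent copies of a random parallelogram. Then, for $l=1,2,3$,
$$\Ex\inf_{W\in O(H_l)}\ \sum_{\alpha=0}^1\big\|Wh[x^{\alpha0}]-h[x^{\alpha1}]\big\|^2\le60\,\Theta ,$$
where the expectation includes the random partition.
\end{lemma}

\begin{proof}
By symmetry, let $l=1$. Put $T=S_0\cup\dots\cup S_m$. Draw independent parallelograms $y=(y_i)_{i\in T}$ and independent uniform strings $\alpha,\beta\in\{0,1\}^T$. The point $z(y,\alpha,\beta)=(y_i^{\alpha_i\beta_i})_{i\in T}$ has law $\mu^T$, and the vector $z(y,\alpha,\beta)-z(y,\alpha,0)$ does not depend on $\alpha$.

Fix the partition and $y$. Let $K$ be the $L^2$ space of the variables $\alpha$ and $x_{D_2\cup D_3}$. Substituting $z(y,\alpha,\beta)$ for $x_T$ in $P$ and in $h$ gives vectors $p_\beta,h_\beta\in K$. Each $p_\beta$ is the image of a translate of $P$ under one fixed linear map, so the $p_\beta$ span a space of dimension at most $N$. Let $u_\beta$ be the point nearest to $p_\beta$ in the ball of radius $M$ of $K$. It is a multiple of $p_\beta$, and $\|u_\beta-h_\beta\|\le\|p_\beta-h_\beta\|$ because $\|h_\beta\|\le M$. Averaging over all the random data, we have
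\begin{equation}\label{trunc}
\Ex\|u_\beta-h_\beta\|^2\le\varepsilon^2,\qquad \Ex\|u_\beta\|^2\le2\|h\|_2^2+2\varepsilon^2 .
\end{equation}

Let $y^j,\alpha^j,\beta^j$ denote the restrictions to $S_j$. With the partition and $y$ fixed, consider the martingale of positive semidefinite operators on $K$
$$\rho_j=\Ex\,[\,u_\beta\otimes u_\beta\mid\beta^0,\dots,\beta^j\,],\qquad j=-1,0,\dots,m.$$
By Lemma \ref{hilbert}(b) and the martingale property,
$$\sum_{j=0}^m\Ex_\beta\|\rho_j^{1/2}-\rho_{j-1}^{1/2}\|_{HS}^2\le\Ex_\beta\tr(\rho_m\log\rho_m)-\tr(\rho_{-1}\log\rho_{-1}).$$
The first term on the right is at most $\tr(\rho_{-1})\log M^2$. The operator $\rho_{-1}$ has at most $N$ nonzero eigenvalues $s$, and $-s\log s\le s\log(N/\delta^2)+\delta^2/N$. So the right side is at most $L\tr\rho_{-1}+\delta^2$. Let $a_j$ be the mean of $\|\rho_j^{1/2}-\rho_{j-1}^{1/2}\|_{HS}^2$ over all the random data. By (\ref{trunc}),
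\begin{equation}\label{aj}
a_0+\dots+a_m\le2L(\|h\|_2^2+\varepsilon^2)+\delta^2 .
\end{equation}

Fix $j$, and let a bar denote the complement of a binary string. For given $\beta^0,\dots,\beta^j$, regard $u_\beta$ as a vector of $H^+\otimes K$, where $H^+$ is the $L^2$ space of $\beta^{j+1},\dots,\beta^m$. Its associated operator on $K$ is $\rho_j$. Replacing $\beta^j$ by $\bar\beta^j$ leaves $\rho_{j-1}$ unchanged. By Lemma \ref{hilbert}(a), the vector for $\beta^j$ can therefore be carried to the vector for $\bar\beta^j$ by $O(H^+)$, with optimal mean square error at most $4a_j$. By (\ref{trunc}), the same holds for $h_\beta$ in place of $u_\beta$, with the bound $12a_j+6\varepsilon^2$.

Now keep only the partition, $y^j$ and $\beta^j$ fixed. As the other parallelograms and $\beta^0,\dots,\beta^{j-1}$ vary, the almost optimal maps form a direct integral. This defines an orthogonal map of the $L^2$ space of all the variables $(y_i,\alpha_i,\beta_i)$, $i\in T\setminus S_j$. The space $L^2(\mu^{T\setminus S_j})$ is isometrically embedded in it by composition with $z$, and the vectors formed from $h$ come from this embedding. Lemma \ref{hilbert}(a) thus gives
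$$\Ex\,\inf_W\,\Ex_{\alpha^j}\big\|Wh[z(y^j,\alpha^j,\beta^j)]-h[z(y^j,\alpha^j,\bar\beta^j)]\big\|^2\le12a_j+6\varepsilon^2 .$$
Here $W\in O(L^2(\mu^{T\setminus S_j}))$, and the brackets fix the variables in $S_j$.

Pair $\alpha^j$ with $\bar\alpha^j$ and move the infimum inside $\Ex_{\alpha^j}$, which can only decrease the left side. By flip invariance, the four points so obtained are again formed by independent copies of the given parallelogram. Also, $(S_j,T\setminus S_j,D_2,D_3)$ has the law of $(S,D_1,D_2,D_3)$. Hence the expectation in the lemma is at most $24a_j+12\varepsilon^2$ for every $j$. Averaging over $j$ and using (\ref{aj}) completes the proof. \qed
\end{proof}

\textbf{Remark 1:} The proof uses no regularity of $\mu$. In particular, it applies to $h\circ\varphi^{-1}$ and the image of $\mu$ under $\varphi$.

\medskip
Let $(Y,\nu)$ be a standard probability space. A \textit{coupling} is a probability measure $\lambda$ on $Y^2$ with both marginals equal to $\nu$. The product $\lambda\lambda'$ is the joint law of the endpoints of a Markov chain that makes a $\lambda$-step and then a $\lambda'$-step. For a finite set $S$ and a square integrable function $\Phi$ from $Y^S$ to a Hilbert space, put
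$$[\Phi]_\lambda=\big(\Ex\|\Phi(Z)-\Phi(Z')\|^2\big)^{1/2},$$
where the pairs $(Z_i,Z_i')$, $i\in S$, are independent with law $\lambda$. The triangle inequality gives
\begin{equation}\label{tri}
[\Phi]_{\lambda\lambda'}\le[\Phi]_\lambda+[\Phi]_{\lambda'} .
\end{equation}
The last lemma uses the splitting construction of Nummelin \cite{Nu}. Its bound does not depend on $|S|$.

\begin{lemma}\label{split}
Suppose that $\lambda\ge c_0\,\nu|_G\otimes\nu|_G$, where $c_0\nu(G)>0$. Let $Z$ have law $\nu^S$, and let the random set $T$ contain each $i$ with $Z_i\in G$ independently with probability $c_0\nu(G)$, and no other index. Suppose that $\widetilde Z=Z$ off $T$ and that, given $T$ and $Z_{S\setminus T}$, the point $\widetilde Z_T$ has law $\nu(\cdot\mid G)^T$. Then
$$\Ex\|\Phi(Z)-\Phi(\widetilde Z)\|^2\le4[\Phi]_\lambda^2 .$$
\end{lemma}

\begin{proof}
Write $\lambda$ as $c_0\,\nu|_G\otimes\nu|_G$ plus a nonnegative measure, and mark $i$ when $(Z_i,Z_i')$ is drawn from the first part. Then $Z$ and the marked set have the joint law prescribed for $Z$ and $T$. Given $\mathcal F=(T,Z_{S\setminus T})$, the point $Z_T$ has law $\nu(\cdot\mid G)^T$ and is independent of $Z'$. Hence
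$$\Ex\big\|\Phi(Z)-\Ex[\Phi(Z)\mid\mathcal F]\big\|^2\le[\Phi]_\lambda^2 .$$
Since $Z$ and $\widetilde Z$ have the same law given $\mathcal F$, the result follows from the triangle inequality. \qed
\end{proof}

\section{Ordinary and Exponential Type Neural Networks}

An ordinary network with one hidden layer has the form $\sum_{j=1}^n c_j\sigma(w_j\cdot x+b_j)$. For continuous sigmoidal $\sigma$, these networks are dense in $C(I^d)$ by Cybenko's theorem \cite{Cy}, and hence so are the networks (\ref{expnet}). Barron \cite{Ba} found a class on which the rate of approximation does not depend on $d$, and its transcription gives such a class for (\ref{expnet}). Neurons with logarithmic inputs also appear as the product units of Durbin and Rumelhart \cite{DR}.

The earlier results closest to ours are exponential lower bounds for particular targets. Eldan and Shamir \cite{ElS} and Venturi et al. \cite{VJOB} allow unrestricted weights and use heavy-tailed measures. The targets in \cite{VJOB} are oscillating functions of coordinatewise transformed inputs, as in our Example 1. Daniely \cite{Da} and Safran, Reichman and Valiant \cite{SRV} use compactly supported measures and bound the weights. Shapira \cite{Sh} treats the product $x_1\cdots x_d$ by ReLU networks in the uniform norm. Recently, depth separation has been obtained under the Gaussian measure \cite{BGO}, and under product distributions by a rank test that is insensitive to the size of the weights \cite{Prod}. We do not claim the first lower bound of that kind. Our aim is an inequality for all bounded functions, which identifies what two families of ridge sums can both approximate. We know of no earlier result of this form.

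\subsection{Approximation Results}

We first show that a function which is close to polynomials of small rank in both $x$ and $\varphi(x)$ is stable under resampling. The vector $\Psi$ in the proof is modelled on a construction of Jain, Pereszl\'enyi and Yao \cite{JPY} for entangled games. A third tensor factor is also used to obtain commutation in the linearity test of Ito and Vidick \cite{IV}.

\begin{theorem}\label{stable}
There are constants $0<\theta\le1$ and $C_1\ge1$, depending only on $I,\mu,\varphi$, with the following property. Let $|h|\le M$ on $I^d$, and suppose that
$$\|h-P\|_2\le\varepsilon,\qquad\|h-P'\circ\varphi\|_2\le\varepsilon$$
for polynomials $P,P'$ of rank at most $N$, where $M,N\ge1$. Let $0<\delta\le1$ and $L=\log(NM^2/\delta^2)$. Then, for every integer $m\ge\max(1,L)$ and $p=\theta/(3m+1)$,
$$\mathcal N_p(h)\le C_1\Big(\varepsilon^2+\delta^2+\frac Lm\|h\|_2^2\Big).$$
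\end{theorem}

\begin{proof}
We use the random partition of Lemma \ref{move} and the number $\Theta$ in (\ref{Theta}). For random vectors, $u\approx v$ means $\Ex\|u-v\|^2\le C\Theta$.

\textit{Step 1.} Let $x^*,x$ be independent with law $\mu^S$. The choice $x^{\alpha0}=x^*$, $x^{\alpha1}=x$ gives a random parallelogram in each coordinate. By Lemma \ref{move}, there are $U_x\in O(H_1)$ and $V_x\in O(H_2)$, depending measurably on $x$, $x^*$ and the partition, such that $U_xh[x^*]\approx h[x]\approx V_xh[x^*]$. Define
$$\Psi(x,x')=U_xV_{x'}h[x^*].$$
Given the partition, all further random points are drawn independently of $x^*$. Operators on different factors commute. So, whenever each of $x,x'$ has law $\mu^S$,
\begin{equation}\label{Psi}
V_{x'}h[x]\approx\Psi(x,x')\approx U_xh[x'] .
\end{equation}

\textit{Step 2.} We regard $\Psi$ as a function on $Y^S$, where $Y=I^2$ and $\nu=\mu^2$. For $(t,t')\in Y$, put $s=t+t'$ and $r=\varphi(t)+\varphi(t')$. Let $\lambda_+$ be the coupling of two points that have the same value of $s$ and are conditionally independent given it. Define $\lambda_\varphi$ in the same way from $r$.

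Write two points coupled by $\lambda_+$ as $(x^{00},x^{11})$ and $(x^{01},x^{10})$. Their law is unchanged by exchanging the pairs, or the entries of either pair. Thus they form a random parallelogram. Take independent copies over $S$. Lemma \ref{move} gives a random $W\in O(H_3)$ with $Wh[x^{00}]\approx h[x^{01}]$ and $Wh[x^{10}]\approx h[x^{11}]$. As $W$ commutes with all $U_x$ and $V_x$, (\ref{Psi}) yields
\begin{align*}
\Psi(x^{01},x^{10})&\approx V_{x^{10}}h[x^{01}]\approx WV_{x^{10}}h[x^{00}]\approx W\Psi(x^{00},x^{10})\\
&\approx WU_{x^{00}}h[x^{10}]\approx U_{x^{00}}h[x^{11}]\approx\Psi(x^{00},x^{11}).
\end{align*}
Hence $\Ex[\Psi]_{\lambda_+}^2\le C\Theta$. By Remark 1, we may repeat the argument with $P'$ and the same function $\Psi$, and obtain $\Ex[\Psi]_{\lambda_\varphi}^2\le C\Theta$. By (\ref{tri}),
\begin{equation}\label{three}
\Ex[\Psi]_\lambda^2\le C\Theta,\qquad\lambda=\lambda_+\lambda_\varphi\lambda_+ .
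\end{equation}

\textit{Step 3.} Fix $t_0\in I$. Since $\varphi$ is not affine, there is an interior point $t_0'$ with $\varphi'(t_0')\ne\varphi'(t_0)$. Moving the two points slightly in opposite directions, we find an interior point of $I^2$ with $s=t_0+t_0'$ at which $(t,t')\mapsto(s,r)$ has nonzero Jacobian. So the joint law of $(s,r)$ dominates a positive multiple of Lebesgue measure on an open rectangle $\Sigma\times\Sigma'$, with $t_0+t_0'\in\Sigma$. Both $s$ and $r$ have bounded densities.

Let $Z^0,Z^1,Z^2,Z^3$ be the chain in $Y$ that defines $\lambda$. The variables $s(Z^1)$ and $s(Z^2)$ are independent given $r(Z^1)$. It follows that, on $\Sigma^2$, their joint law dominates a positive multiple of Lebesgue measure, and hence of the product of their laws. Given $(Z^1,Z^2)$, the points $Z^0,Z^3$ are independent, with laws $\nu(\cdot\mid s=s(Z^1))$ and $\nu(\cdot\mid s=s(Z^2))$. Therefore $\lambda$ dominates a positive multiple of $\nu\otimes\nu$ on $\{s\in\Sigma\}^2$. In particular,
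$$\lambda\ge c_0\,\nu|_G\otimes\nu|_G,\qquad G=I'\times I'',$$
for some $0<c_0\le\frac12$ and relatively open intervals $I'\ni t_0$ and $I''\ni t_0'$ of $I$.

For a fixed partition and $x^*$, apply Lemma \ref{split} to $\Psi$ with $Z=(x,x')$ and $\widetilde Z=(\widetilde x,x')$. Here $\widetilde x$ is obtained by resampling $x_i$ from $\mu(\cdot\mid I')$ for $i\in T$. This is allowed because $G$ is a product set. By (\ref{Psi}) and (\ref{three}),
$$V_{x'}h[x]\approx\Psi(x,x')\approx\Psi(\widetilde x,x')\approx V_{x'}h[\widetilde x],$$
and so $h[x]\approx h[\widetilde x]$. The pairs $(x_i,\widetilde x_i)$ are independent with a common law $\lambda_{I'}$. This coupling resamples a point of $I'$ within $I'$ with a fixed probability in $(0,\frac12]$, and otherwise leaves the point unchanged.

\textit{Step 4.} Cover $I$ by finitely many of these intervals $I_1,\dots,I_\ell$, with consecutive ones overlapping. The covering and the couplings depend only on $I,\mu,\varphi$. Put
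$$\lambda^*=\lambda_{I_1}\cdots\lambda_{I_\ell}\lambda_{I_\ell}\cdots\lambda_{I_1}.$$
From any starting point and for any $j$, with probability bounded below, this chain passes through the overlaps up to $I_\ell$, returns to $I_j$, is resampled there, and stays. Thus $\lambda^*\ge\theta\,\mu\otimes\mu$ for some $\theta>0$.

By (\ref{tri}) and Lemma \ref{split} with $Y=G=I$, we get $h[x]\approx h[\widetilde x]$ when each coordinate in $S$ is resampled from $\mu$ with probability $\theta$. Each of the $d$ indices belongs to $S$ independently with probability $1/(3m+1)$. In view of (\ref{NS}), this proves $\mathcal N_p(h)\le C\Theta$. \qed
\end{proof}

\subsection{Quantitative Estimates}

We now prove the main result. We apply Theorem \ref{stable} after filtering out the interactions of low order, so that its last term can be absorbed in the left side.

\begin{theorem}\label{inverse}
Let $\mu$ have a positive Lipschitz density on $I$, and let $\varphi\in C^2(I)$ be non-affine with $\varphi'>0$. There is $C=C(I,\mu,\varphi)$ such that, for all $d,n\ge1$, all $0<\delta\le\frac12$, all integers $k\ge C\log(nd/\delta)$ and all bounded $f:I^d\to\R$,
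$$\Delta_k(f)\le C\big(e_n(f)+e_n^\varphi(f)+\tau(f,\delta)+\delta\|f\|_\infty\big).$$
\end{theorem}

\begin{proof}
Let $\|f\|_\infty=1$. Take $P,P'$ from Lemma \ref{poly}, of rank at most $N=(nd/\delta)^C$, and put $\varepsilon=\|f-P\|_2+\|f-P'\circ\varphi\|_2$. Set
$$r=\lceil16\log(1/\delta)\rceil,\quad L=\log(2^rN\cdot9^r/\delta^2),\quad m=\lceil4C_1L\rceil,\quad p=\frac{\theta}{3m+1}.$$
Then $1/p\le C\log(nd/\delta)$.

Let $T_1,\dots,T_r$ be independent random subsets of $\{1,\dots,d\}$, each containing every index independently with probability $p$. The operator
$$\Pi=\sum_{B\subset\{1,\dots,r\},\ |B|\ge r/2}\ \prod_{l\in B}(\Id-E_{T_l})\prod_{l\notin B}E_{T_l}$$
is the orthogonal projection that keeps $f_A$ exactly when $A$ meets at least $r/2$ of the sets $T_l$. We have $\|\Pi f\|_\infty\le\sum_B2^{|B|}\le3^r$.

Further, $\Pi$ is a linear combination of at most $2^r$ operators $E_T$. None of these increases the rank, since $(E_TP)(\cdot+t)=E_T(P(\cdot+t'))$, where $t'$ is $t$ with its entries in $T$ set to zero. The same holds in the variables $\varphi(x)$. So Theorem \ref{stable} applies to $h=\Pi f$ with the error $\varepsilon$, the rank $2^rN$ and $M=3^r$, and gives
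$$\mathcal N_p(\Pi f)-\tfrac14\|\Pi f\|_2^2\le C_1(\varepsilon^2+\delta^2).$$
Let $w_A=1-(1-p)^{|A|}$, and let $v_A$ be the probability that a binomial variable with parameters $r,w_A$ is at least $r/2$. Averaging over $T_1,\dots,T_r$, we obtain
$$\sum_Av_A\big(w_A-\tfrac14\big)\|f_A\|_2^2\le C_1(\varepsilon^2+\delta^2).$$
If $w_A<\frac14$, Hoeffding's inequality gives $v_A\le e^{-r/8}\le\delta^2$. Hence the negative terms add up to at least $-\delta^2/4$. If $|A|>k\ge p^{-1}\log4$, then $w_A\ge\frac34$, and $v_A\ge\frac12$ by Markov's inequality. Therefore
$$\Delta_k(f)^2\le4C_1(\varepsilon^2+\delta^2)+\delta^2 .$$
The bound for $\varepsilon$ in Lemma \ref{poly} finishes the proof. \qed
\end{proof}

\textbf{Remark 2:} For a function with Euclidean Lipschitz constant $H$, the Poincar\'e inequality alone gives $\Delta_k(f)^2\le CH^2/k$, which requires $k$ of order $H^2$. In Theorem \ref{inverse}, $H$ enters the bound for $k$ only through its logarithm. The theorem has content only when $d>C\log(nd/\delta)$. We do not know whether the term $\tau(f,\delta)$, or the factor $d$ under the logarithm, can be removed.

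\section{Exponential Type Operators with a Fixed Hidden Layer}

In this section, $\sigma$ is a bounded sigmoidal function, that is, it has the limits $0$ at $-\infty$ and $1$ at $+\infty$. The operators of \cite{BK,CS} are linear, and their hidden layer does not depend on $f$. We show that operators with these two properties suffice on the class described by Theorem \ref{inverse}. We start with a direct theorem, whose proof is a standard construction.

\begin{theorem}\label{direct}
Let $d,k\ge1$ and $0<\delta\le\frac12$. There is a space $\mathcal Y$ spanned by at most $(d/\delta)^{Ck}$ neurons $\sigma(w\cdot\varphi(x)+b)$ such that the orthogonal projection $Q_{\mathcal Y}$ onto $\mathcal Y$ satisfies
$$\|f-Q_{\mathcal Y}f\|_2\le\Delta_k(f)+\tau(f,\delta)+\delta\|f\|_\infty$$
for every bounded $f$. The same holds for ordinary neurons $\sigma(w\cdot x+b)$.
\end{theorem}

\begin{proof}
Changing variables as in Lemma \ref{poly}, we may take ordinary neurons and $I=[0,\pi]$. We may also assume $k\le d$ and $\|f\|_\infty=1$. Extend $f$ to be even and $2\pi$-periodic in each variable, and let $g$ be its convolution with the product of Fej\'er kernels of degree $D$. Each kernel has mass at most $C/(D\delta)$ outside $(-\delta,\delta)$. For $D=\lceil Cd/\delta^2\rceil$, this gives $\|f-g\|_2\le\tau(f,\delta)+\delta/2$. So $g^*=\sum_{|A|\le k}g_A$ satisfies
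$$\|f-g^*\|_2\le\Delta_k(f)+\tau(f,\delta)+\delta/2 .$$

For $|A|\le k$, the function $g_A$ is a trigonometric polynomial in the variables of $A$, bounded by $2^k$ on $\R^d$. Thus $g^*$ is a combination, with coefficients bounded by $2^k$, of a fixed list of $K\le2(d+1)^k(2D+1)^k$ functions $\cos(w\cdot x)$ and $\sin(w\cdot x)$ with $|w|_1\le kD$. Put $\delta'=\delta/(2^{k+2}K)$. Each function in the list is uniformly within $\delta'$ of a combination of at most $CkD/\delta'$ indicators of half-spaces. Such an indicator is the $L^2$ limit of $\sigma(t(w\cdot x+b))$ as $t\to\infty$. For a large $t$, independent of $f$, the resulting neurons span a space within $2\delta'$ of every function in the list, and hence within $\delta/2$ of $g^*$. Their number is at most $CKkD/\delta'\le(d/\delta)^{Ck}$. \qed
\end{proof}

\begin{theorem}\label{linear}
For $d,n\ge1$ and $0<\delta\le\frac12$, there is a space $\mathcal Y$ spanned by at most $\exp(C\log^2(nd/\delta))$ neurons, all of either prescribed kind, such that every bounded $f$ satisfies
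$$\|f-Q_{\mathcal Y}f\|_2\le C\big(e_n(f)+e_n^\varphi(f)+\tau(f,\delta)+\delta\|f\|_\infty\big).$$
\end{theorem}

\begin{proof}
Take $k=\lceil C\log(nd/\delta)\rceil$ in Theorems \ref{inverse} and \ref{direct}. \qed
\end{proof}

Let $n(f,\varepsilon)$ be the least $n\ge1$ for which $f$ is within $\varepsilon$ in $L^2$ of a network of each kind with $n$ neurons and activation $\sigma$. Let $k(f,\varepsilon)$ be the least $k\ge1$ with $\Delta_k(f)\le\varepsilon$. This is an unnormalized form of the superposition dimension of \cite{CMO}. The next theorem compares the two numbers on H\"older classes. For $\varphi=\log$, these are the multivariate forms of the log-H\"older classes of \cite{BK}.

\begin{theorem}\label{two}
Let $|f|\le1$ and $|f(x)-f(y)|\le H|\varphi(x)-\varphi(y)|_\infty^\lambda$ on $I^d$, where $H\ge1$ and $0<\lambda\le1$. For $0<\varepsilon\le1$, put $\ell=\lambda^{-1}\log(2dH/\varepsilon)$. Then
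$$c\,k(f,C\varepsilon)-C\ell\ \le\ \log n(f,\varepsilon)\ \le\ C\ell\,k(f,\varepsilon/2).$$
\end{theorem}

\begin{proof}
With $\delta=c(\varepsilon/4H)^{1/\lambda}$, we have $\tau(f,\delta)+\delta\le\varepsilon/2$ and $\log(d/\delta)\le C\ell$. The left inequality follows from Theorem \ref{inverse} and the right one from Theorem \ref{direct}. \qed
\end{proof}

In particular, consider a sequence of such functions with fixed $\lambda$ and with $H$ polynomial in $d$. It has networks of both kinds of size $\exp((\log d)^{O(1)})$ at every fixed accuracy if and only if $k(f,\varepsilon)=(\log d)^{O(1)}$ for every fixed $\varepsilon$.

\section{Examples}

Throughout this section, $\varphi=\log$ and $d$ is sufficiently large in terms of $I$ and $\mu$.

\medskip
\textbf{Example 1} (Mellin and Fourier waves). Let
$$f(x)=\cos(\log x_1+\dots+\log x_d),\qquad g(x)=\cos(x_1+\dots+x_d).$$
Then $e_1^\varphi(f)=e_1(g)=0$. By the step function argument above, $Cd/\varepsilon$ sigmoidal neurons of the matching kind give the accuracy $\varepsilon\le1$. We claim that
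\begin{equation}\label{waves}
e_n(f),\,e_n^\varphi(g)\ge c\quad(n\le e^{cd}),\qquad e_n(f),\,e_n^\varphi(g)\le e^{-d}\quad(n\ge e^{Cd}).
\end{equation}

Indeed, $f$ is the real part of $F=\prod_je^{i\log x_j}$. With $q=1-|\int e^{i\log t}d\mu(t)|^2>0$, we have $\|F_A\|_2^2=q^{|A|}(1-q)^{d-|A|}$. By the law of large numbers, the part of $f$ with $|A|\le qd/2$ tends to zero in norm. Also $\|f\|_2^2\to\frac12$, since $|\int e^{2i\log t}d\mu(t)|<1$. Hence
\begin{equation}\label{tail}
\Delta_{\lfloor qd/2\rfloor}(f)\ge\tfrac12 .
\end{equation}
As $\tau(f,\delta)\le Cd\delta$, Theorem \ref{inverse} with $\delta=d^{-2}$ gives the lower bound for $f$. The proof for $g$ is the same.

For the upper bounds, let $x^0$ be the centre of $I^d$ and fix $x\in I^d$. The functions $z\mapsto f(x^0+z(x-x^0))$ and $z\mapsto g(x^0+z(x-x^0))$ are holomorphic and bounded by $e^{Cd}$ for $|z|<(b+a)/(b-a)$. Their Taylor sums at $z=1$ give polynomials in $x$ of degree $D\le Cd$ with uniform error at most $e^{-d}$. The space of these polynomials has dimension at most $2^{D+d}$. It is spanned by powers of linear forms, which are ridge functions of $x$, and also by monomials, which are ridge functions of $\log x$. This proves (\ref{waves}).

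For $n=\lceil e^{Cd}\rceil$ and $\delta=d^{-2}$, the right side of Theorem \ref{inverse} tends to zero while (\ref{tail}) holds. So the order $\log n$ in that theorem cannot be lowered. The function $g$ also shows that the theorem fails for affine $\varphi$.

\medskip
\textbf{Example 2} (one logistic neuron). Let $\sigma_l(t)=1/(1+e^{-t})$, $m_0=\int\log t\,d\mu(t)$, and
$$f(x)=\sigma_l\Big(\sum_{i=1}^d(\log x_i-m_0)\Big)=\frac{x_1\cdots x_d}{e^{m_0d}+x_1\cdots x_d}.$$
This is one exponential type neuron with all weights equal to $1$. We claim that
\begin{equation}\label{neuron}
e_n(f)\ge c\,(\log nd)^{-1/4}\qquad(n\le e^{cd}).
\end{equation}

We first show that $c\sqrt p\le\mathcal N_p(f)\le C\sqrt p$ for $C/d\le p\le\frac14$. If $j$ coordinates are resampled in (\ref{NS}), the two values of $f$ are $\sigma_l(Y+Z)$ and $\sigma_l(Y+Z')$. Here $Y,Z,Z'$ are independent sums of $d-j$, $j$ and $j$ copies of a bounded centred variable with bounded density. The densities of the standardized sums of such a variable converge uniformly to the Gaussian density \cite[Ch.~VII]{Pe}. So, for $j\le d/2$, the density of $Y$ is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[-\sqrt d,\sqrt d]$.

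Since $\int|\sigma_l(y+Z)-\sigma_l(y+Z')|\,dy=|Z-Z'|$, the mean square difference is at most $C\sqrt{j/d}$ for these $j$. The event $j>d/2$ has probability at most $2p$, and the upper bound follows. For the lower bound, Chebyshev's inequality gives $pd/2\le j\le3pd/2$ with probability at least $\frac12$. For such $j$, the event $Z>2\sqrt j$, $Z'<-2\sqrt j$, $|Y|\le\sqrt j$ has probability at least $c\sqrt{j/d}$. On it, the two values differ by at least $\sigma_l(1)-\sigma_l(-1)$.

For $0\le s\le k$, we have $1-(1-p)^s\le ps\le2pk\,(1-(1-1/k)^s)$. Hence, for $4\le k\le cd$ and $p$ a small constant multiple of $1/k$,
$$\Delta_k(f)^2\ge\mathcal N_p(f)-2pk\,\mathcal N_{1/k}(f)\ge c\sqrt p-Cp\sqrt k\ge c\,k^{-1/2}.$$
Theorem \ref{inverse} with $\delta=d^{-2}$ and $k=\lceil C\log(nd^3)\rceil$ now gives (\ref{neuron}).

\medskip
\textbf{Example 3} (size of a fixed hidden layer). Let $s=\lceil\log d\rceil$ and $f^T=\cos(\sum_{i\in T}\log x_i)$ for $|T|=s$. By (\ref{waves}) in dimension $s$, the right side of Theorem \ref{linear} tends to zero on these functions for $n=\lceil d^C\rceil$ and $\delta=1/d$.

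Let $g^T$ be the part of $f^T$ with $|A|>qs/2$. As in Example 1, $\|f^T-g^T\|_2\to0$ and $\|f^T\|_2^2\to\frac12$. For a unit vector $y\in L^2(\mu^d)$ and a uniformly random $T$,
$$\Ex\,\langle y,g^T\rangle^2\le\sum_{|A|>qs/2}\mathbb P(A\subset T)\,\|y_A\|_2^2\le(s/d)^{qs/2}.$$
Summing over an orthonormal basis, we see that a linear space within $\frac12$ of every $f^T$ has dimension at least $c(d/s)^{qs/2}\ge\exp(c\log^2d)$. Thus the square of the logarithm in Theorem \ref{linear} is necessary.

\medskip
\textbf{Conclusion:} For bounded functions on a cube, and up to a modulus of continuity at a polynomially small scale, what small ordinary and exponential type networks can both approximate in $L^2$ consists of interactions of logarithmic order. This holds without restriction on the weights, and for every non-affine $C^2$ rescaling of the inputs with positive derivative. The common class is handled by linear operators with a fixed hidden layer of quasi-polynomial size. Outside it, the choice between $x$ and $\log x$ can change the number of neurons from linear to exponential in the dimension.

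\end{document}
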